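# Which Arrays Are Near-Epoch Dependent on Independent Shocks?

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper characterizes the $L^q$-bounded sequences that can be written as two-sided functions of i.i.d. shocks with $L^q$ near-epoch dependence numbers $O(m^{-\phi})$, for $0<\phi<1/q$. The condition bounds the cost of making two adjacent blocks independent, and it does not require stationarity. It follows that an absolutely regular sequence with bounded $r$th moments, $r>q$, and $\sum\beta_m^{1-q/r}<\infty$ has such a representation at the rate $m^{-1/q}$. No faster rate can be guaranteed. In particular, a bounded stationary one-dependent sequence need not be $L^2$ near-epoch dependent of size $-1/2$ on any independent sequence, or on any strongly mixing Markov chain. Finally, every stationary finitely dependent sequence with countably many values has a representation with summable mismatch probabilities. This can fail for real-valued sequences.

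## 1 Introduction

Much of the limit theory for time series is stated for near-epoch dependent (NED) arrays. Each observation is required to be close to a function of nearby terms of an underlying sequence, the base. The idea goes back to Ibragimov (1962) and McLeish (1975), and was developed for econometrics by Gallant and White (1988) and Andrews (1988). Central limit theorems typically ask for $L^2$-NED of size $-1/2$ (de Jong, 1997). Hansen (1996) obtained stochastic equicontinuity for Lipschitz classes by showing that mixing arrays, and arrays that are NED on a mixing base, generate mixingale classes. A parallel literature following Wu (2005) takes the base to be i.i.d.

These hypotheses refer to a base that is neither observed nor unique. It is therefore unclear which laws satisfy them, whether a mixing base is more general than an independent one, and whether the passage from NED arrays to mixingale classes can be reversed.

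When rates are ignored, ergodic theory supplies answers. A finite-valued stationary absolutely regular sequence is a stationary function of an i.i.d. sequence (Friedman and Ornstein, 1970). Such functions are characterized by the very weak Bernoulli property (see Ornstein, 1974) and by almost block independence (Shields, 1979). Rates in the very weak Bernoulli condition were studied by Dehling, Denker and Philipp (1984). These results do not give the decay of the NED numbers, which is what limit theorems use.

More is known for finitely dependent sequences. They need not be functions of finitely many i.i.d. shocks (Burton, Goulet and Meester, 1993; Holroyd and Liggett, 2016). The closest positive result is due to Spinka (2020), who showed that they are finitary functions of i.i.d. shocks. On the integers his construction has a coding radius with tail of order $1/m$.

This paper gives a necessary and sufficient condition on the law of a sequence for it to be $L^q$-NED on i.i.d. shocks at the rate $m^{-\phi}$, when $0<\phi<1/q$. In this range an absolutely regular base with a matching mixing rate can be replaced by an i.i.d. base at no loss. For $\phi>1/q$ even a one-dependent base cannot always be replaced. When $q=2$, the dividing line is thus the size required by the central limit theory. For stationary sequences and $q=1$ we also obtain a converse to the mixingale implication. For discrete finitely dependent sequences we improve approximation errors of order $1/m$ to summable ones. Our representations are two-sided, and the positive results do not cover bases that are only strongly mixing.

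The proofs adapt several known ideas. Representations are built by merging blocks in random order, in the spirit of Shields (1979) and Spinka (2020). The lower bound uses the Bell inequality of Clauser, Horne, Shimony and Holt (1969) and the correlation of Popescu and Rohrlich (1994). Barrett et al. (2007) and Fritz (2012) used such inequalities to exclude local models on networks. The result for discrete sequences borrows a device of Dekking and Host (1991) from branching random walks.

Section 2 states the characterization and the lower bound. Section 3 treats mixingale classes, mixing and NED arrays, and finitely dependent sequences. Section 4 concludes. All proofs are in the Appendix.

## 2 Main Theory

### 2.1 Representations

Let $X=(X_i)_{i\in\mathbb Z}$ take values in a Euclidean space. Let $d$ be either the Euclidean metric or the discrete metric $d(x,y)=1\{x\ne y\}$. Fix $1\le q<\infty$, and assume throughout that $\sup_i\|d(X_i,0)\|_q<\infty$. We write $X_I=(X_i)_{i\in I}$, and TV denotes total variation distance, normalized to be at most one.

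A *base* is a sequence $\varepsilon=(\varepsilon_i)$ with values in a Polish space, defined jointly with a sequence having the law of $X$. The NED numbers are
$$\eta_m=\sup_i\inf_h\big\|d\big(X_i,h(\varepsilon_{i-m},\dots,\varepsilon_{i+m})\big)\big\|_q,\qquad m\ge0, \tag{1}$$
where $h$ ranges over measurable functions. For the Euclidean metric these are within a factor two of the usual numbers, in which $h$ is the conditional expectation. For the discrete metric and $q=1$ we call them *mismatch probabilities* and write $\bar\eta_m$. Size $-\phi$ means $\eta_m=O(m^{-\phi'})$ for some $\phi'>\phi$.

**Definition 1** *$X$ has an i.i.d. representation at rate $\phi$ if $\eta_m=O(m^{-\phi})$ for some i.i.d. base. The representation is a Bernoulli shift if $X_i=g((\varepsilon_{i+j})_{j\in\mathbb Z})$ for a single function $g$.*

### 2.2 Splitting

For integers $a<c<b$, a *splitting* of $(a,b]$ at $c$ is a pair of random vectors $(Y,Y')$ indexed by $(a,b]$, with the following laws. The vector $Y$ has the law of $X_{(a,b]}$. The parts $Y'_{(a,c]}$ and $Y'_{(c,b]}$ are independent, with the laws of $X_{(a,c]}$ and $X_{(c,b]}$. For each site $i$ and length $\ell\ge 2$ there are $\ell(\ell-1)$ triples $(a,c,b)$ with $b-a=\ell$ and $i\in(a,b]$.

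**Condition 1** (Splitting at rate $\phi$) *For some $K<\infty$, a splitting can be chosen for every triple so that, for all $i$ and $\ell\ge2$,*
$$\frac1{\ell(\ell-1)}\sum_{(a,c,b):\ b-a=\ell,\ i\in(a,b]}E\,d(Y_i,Y_i')^q\le K^q\ell^{-q\phi}. \tag{2}$$

For a stationary sequence one cut is enough. Define the Wasserstein distance
$$\omega_n=\min\Big(\sum_{-n<i\le n}E\,d(Y_i,Y_i')^q\Big)^{1/q}, \tag{3}$$
where the minimum is over splittings of $(-n,n]$ at $0$.

### 2.3 Results

**Theorem 1**

*(a) If Condition 1 holds with $\phi>0$, there is an i.i.d. base with $\eta_m\le CKm^{-\phi}$ for all $m\ge1$. The constant $C$ depends only on $q$ and $\phi$.*

*(b) For $0<\phi<1/q$, $X$ has an i.i.d. representation at rate $\phi$ if and only if Condition 1 holds.*

*(c) Let $X$ be stationary and $0<\phi\le1/q$. If $\omega_n=O(n^{1/q-\phi})$, then $X$ has a Bernoulli shift representation at rate $\phi$. For $\phi<1/q$, this bound on $\omega_n$ is also necessary for any i.i.d. representation at rate $\phi$.*

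A row of a triangular array can be extended to $\mathbb Z$ by constants. Since $C$ does not depend on the law, part (a) applies uniformly across rows.

The next theorem shows that the restriction on $\phi$ is real.

**Theorem 2** *Let $\lambda_m>0$ tend to zero, however slowly.*

*(a) There is a stationary one-dependent sequence with values in $[0,1]$ that has the following property. For every base that is a strongly mixing Markov chain, and in particular for every independent base,*
$$\liminf_{m\to\infty}m\bar\eta_m>0, \tag{4}$$
*and in the Euclidean metric, for every $q\ge1$,*
$$\limsup_{m\to\infty}m^{1/q}\eta_m/\lambda_m=\infty. \tag{5}$$

*(b) There is a stationary sequence with four values whose absolute regularity coefficients are $O(e^{-m\lambda_m})$, and for which (5) holds for every independent base and every $q\ge1$.*

The chain in part (a) need not be homogeneous, and its mixing rate is arbitrary. Taking $\lambda_m=1/\log(m+2)$ and $q=2$, neither sequence is NED of size $-1/2$ on independent shocks. By the Efron–Stein inequality, neither is a Bernoulli shift whose $L^2$ dependence coefficients in the sense of Wu (2005) are $O(|j|^{-1-\kappa})$ for some $\kappa>0$. The sequence in (a) has bounded $\omega_n$, as does a stable first-order autoregression. Hence no growth condition on $\omega_n$ can characterize rates $\phi>1/q$.

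## 3 Applications

### 3.1 Mixingale Classes

Take $q=1$ and the Euclidean metric. Let $L_n$ be the class of functions satisfying $|f(x)-f(y)|\le\sum_{i=1}^n|x_i-y_i|$.

**Assumption 1** *On some probability space carrying $X$, there is a $\sigma$-field $\mathcal G$ such that*
$$E\sup_{f\in L_n}\big|E(f(X_1,\dots,X_n)\mid\mathcal G)-Ef(X_1,\dots,X_n)\big|=O(n^{1-\phi}), \tag{6}$$
$$\sum_{-n<i\le0}\|X_i-E(X_i\mid\mathcal G)\|_1=O(n^{1-\phi}). \tag{7}$$

These are block versions of the two inequalities that define a mixingale class in Hansen (1996). They differ from his in that the supremum over the class is inside the expectation, as in the $\tau$-coefficient of Dedecker and Prieur (2004). If $\mathcal G$ contains the past of $X$, then (7) is automatic.

**Theorem 3** *Let $X$ be stationary and $0<\phi<1$. Then $X$ has an $L^1$ i.i.d. representation at rate $\phi$ if and only if Assumption 1 holds.*

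### 3.2 Mixing and Near-Epoch Dependent Arrays

Here $q$ and $d$ are again general. For a base $\varepsilon$ and $m\ge1$, let $\beta_m$ be the supremum over $c$ of the TV distance between the joint law of $(\varepsilon_j)_{j\le c}$ and $(\varepsilon_j)_{j\ge c+m}$ and the product of their laws. Set $\beta_0=1$.

**Assumption 2** *For some $q<r\le\infty$, $M=\sup_i\|d(X_i,0)\|_r<\infty$. For some base with $\eta_m\to0$ and $\beta_m\to0$, the numbers $\psi_m=\eta_m+M\beta_m^{1/q-1/r}$ satisfy*
$$\sum_{m<n}\psi_m^q=O(n^{1-q\phi}). \tag{8}$$

The $\psi_m$ have the form of the usual mixingale numbers of a NED array, with $\beta_m$ in place of the strong mixing coefficient.

**Theorem 4** *Let $0<\phi\le1/q$. Under Assumption 2, $X$ has an i.i.d. representation at rate $\phi$. If $X$ is stationary, it can be taken to be a Bernoulli shift.*

Taking $X$ as its own base gives the following rates.

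| Assumption on $X$ | Attainable on an i.i.d. base |
|---|---|
| $\beta_m=O(m^{-b})$, $0<b<1$ | $\bar\eta_m=O(m^{-b})$ |
| $\sum\beta_m<\infty$ | $\bar\eta_m=O(m^{-1})$ |
| $\sup_i\Vert X_i\Vert_r<\infty$, $\sum\beta_m^{1-q/r}<\infty$ | $\eta_m=O(m^{-1/q})$, Euclidean metric |

By Theorem 2(a), no faster rate can be guaranteed in the last two rows. If $X$ is real with $|X_i|\le1$, every independent base satisfies $|\mathrm{Cov}(X_0,X_{2m+1})|\le8\bar\eta_m$. So the first row is exact whenever the covariances are also of order $m^{-b}$.

### 3.3 Finitely Dependent Sequences

Let $X$ be stationary and $k$-dependent, with $k\ge1$. This means that $(X_i)_{i\le0}$ and $(X_i)_{i>k}$ are independent. By (4), the mismatch probabilities may fail to be summable in every i.i.d. representation. The sequence in Theorem 2(a) therefore has no finitary coding with finite mean radius. Failure of summability turns out to require uncountably many values.

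**Assumption 3** *$X$ is stationary and $k$-dependent, and takes values in a countable set.*

Let $\pi_n$ be the conditional law of $X_{(0,k]}$ given $X_{(-n,0]}$ and $X_{(k,k+n]}$. Put $n_j=3^jk$ and $\delta_j=E\,\mathrm{TV}(\pi_{n_{j+1}},\pi_{n_j})$. The $\pi_n$ form a bounded martingale, which suggests only square summability of the increments. More is true.

**Lemma 1** *Under Assumption 3, $\sum_{j\ge0}\delta_j\le48\big/\sum_sP(X_{(0,k]}=s)^2$.*

**Theorem 5** *Under Assumption 3, $X$ has a Bernoulli shift representation with $\sum_m\bar\eta_m<\infty$.*

No entropy, positivity or Markov condition is needed.

## 4 Conclusion

Below the rate $m^{-1/q}$, near-epoch dependence on independent shocks is equivalent to a transportation bound on the law of the data, and a sufficiently mixing absolutely regular base adds no generality. Above that rate, which for $q=2$ is where the central limit theory operates, it does add generality.

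We have not characterized the rates $\phi\ge1/q$, and we have not treated causal representations. We also do not know whether Theorem 5 can be improved to a rate $\phi>1$, or to a finitary coding with finite mean radius.

## 5 Appendix

We use the maximal coupling theorem of Goldstein (1979). Any two laws of sequences $(\zeta_j)_{j\ge1}$ and $(\zeta_j')_{j\ge1}$ in a Polish space have a coupling such that, for every $j$, the probability that $(\zeta_l)_{l\ge j}\ne(\zeta_l')_{l\ge j}$ equals the TV distance between the laws of these two tails.

**Lemma 2** *Suppose that $\eta_m\to0$, $\beta_m\to0$ and $M<\infty$. There are splittings for which the left side of (2) is at most $2^{q+3}\ell^{-1}\sum_{m<\ell}\psi_m^q$. If $X$ is stationary, then $\omega_n^q\le2^{q+2}\sum_{m<n}\psi_m^q$. For an independent base, both bounds hold with $\eta_m$ in place of $\psi_m$ and without the assumption on $M$.*

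#### Proof of Lemma 2.

Since $\eta_m\to0$, we have $X_i=g_i(\varepsilon)$ for measurable functions $g_i$. Fix $c$. Apply Goldstein's theorem to $\zeta_j=(\varepsilon_{c+j},(\varepsilon_l)_{l\le c})$, once under the true law and once under the law that makes past and future independent. The tails from $j$ differ with probability at most $\beta_j$. Since $\beta_j\to0$, the two pasts agree almost surely.

Under the second law, complete the past and the future to full copies of $\varepsilon$, using their conditional laws and independent randomness. This gives independent copies $\varepsilon'$ and $\varepsilon''$ of $\varepsilon$. The first agrees with $\varepsilon$ up to time $c$. The second agrees with $\varepsilon$ from time $c+j$ onward, except with probability $\beta_j$.

Set $X_i'=g_i(\varepsilon')$ for $i\le c$ and $X_i'=g_i(\varepsilon'')$ for $i>c$. Restricting $(X,X')$ to $(a,b]$ gives a splitting at $c$.

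Let $m=\lfloor|i-c|/2\rfloor$. The bases used for $X_i$ and $X_i'$ agree on $[i-m,i+m]$, except with probability at most $\beta_{\max(m,1)}$. Where they agree, compare both variables with the same function $h$ in (1). Elsewhere use Hölder's inequality. The result is
$$\|d(X_i,X_i')\|_q\le2\psi_m.$$
For an independent base the exceptional event is null, and the bound is $2\eta_m$. Each $m$ arises from at most four values of $i-c$. Summing over $c$, or over $i$, gives the two assertions. $\square$

#### Proof of Theorem 1.

*Construction.* Let $\varepsilon_i=(T_i,U_i,V_i)$, with all coordinates independent and uniform on $[0,1]$. Regard $T_c$ as attached to the bond between sites $c$ and $c+1$. Call $(a,b]$ a *cluster* if
$$\min(T_a,T_b)>T_j\quad\text{for all }a<j<b.$$
Singletons are clusters, and any two clusters are nested or disjoint. A cluster of length $\ell\ge2$ divides into two clusters, its children, at the interior bond with the largest $T$. By counting orderings,
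$$P\big((a,b]\text{ is a cluster and divides at }c\big)=\frac2{(\ell+1)\ell(\ell-1)}. \tag{9}$$

Assign a *content* to each cluster recursively. The content of $\{i\}$ is drawn from the law of $X_i$ using $V_i$. Suppose that $(a,b]$ divides at $c$. Concatenate the contents of its children and call the result $Y'$. Then use $U_c$ to draw $Y$ from its conditional law given $Y'$, in the splitting chosen for $(a,c,b)$. This $Y$ is the content of $(a,b]$.

Given $T$, disjoint clusters use disjoint shocks. By induction, therefore, the content of each cluster $I$ has the law of $X_I$ given $T$, and each pair $(Y,Y')$ has the law of its splitting.

Let $\xi_i^n$ be the value at $i$ in the largest cluster that contains $i$ and has length at most $n$. It is a function of $\varepsilon_{i-n},\dots,\varepsilon_{i+n}$.

*Increments.* Let $I_1\subset I_2\subset\cdots$ be the clusters that contain $i$ and have lengths in $(n,2n]$. Let $D_h$ be the distance moved by the value at $i$ when $I_h$ is formed, with $D_h=0$ if $I_h$ does not exist. Then $d(\xi_i^n,\xi_i^{2n})\le\sum_hD_h$.

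Condition on the event in (9), where $i\in(a,b]$ and $n<\ell\le2n$. The later divisions occur at uniformly distributed bonds. A uniform division of an interval of length $L\ge2$ leaves both parts no longer than $3L/4$ with probability at least $1/2$. Three such divisions bring a length of at most $2n$ below $n$. Hence the conditional probability that $(a,b]=I_h$ is at most
$$p_h=P\big(\mathrm{Binomial}((h-2)_+,1/2)\le2\big).$$
By (9) and (2),
$$ED_h^q\le p_h\sum_{n<\ell\le2n}\frac{2}{\ell+1}K^q\ell^{-q\phi}\le2p_hK^qn^{-q\phi}.$$
The $p_h$ decay exponentially, so Minkowski's inequality gives
$$\|d(\xi_i^n,\xi_i^{2n})\|_q\le C_qKn^{-\phi}. \tag{10}$$

*Limit.* By (10) and completeness, $\xi_i^{2^j}$ converges almost surely to some $\xi_i$, and $\|d(\xi_i,\xi_i^{2^j})\|_q\le C_{q,\phi}K2^{-j\phi}$. Any finite interval $I$ lies in a cluster of length at most $n$ with probability tending to one. On that event, $\xi_I^n$ has the law of $X_I$ given $T$. Thus $\xi$ has the law of $X$. Choosing $2^j\le m<2^{j+1}$ proves (a).

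For $\phi<1/q$, the bound $\eta_m=O(m^{-\phi})$ gives $\sum_{m<n}\eta_m^q=O(n^{1-q\phi})$. Lemma 2 then proves necessity in (b) and (c).

For sufficiency in (c), split a triple of length $\ell$ by shifting the optimal splitting for $\omega_\ell$ to $c$ and restricting it to $(a,b]$. For fixed $i$, $a$ and $b$, the sum over $c$ in (2) is at most $\omega_\ell^q$. So the left side of (2) is at most $\omega_\ell^q/(\ell-1)$, and Condition 1 holds. The splittings commute with the shift, and hence so does the construction. $\square$

The proof of Theorem 2 rests on the following Bell inequality. Sums of bits are taken modulo two, and $\alpha_m$ denotes the strong mixing coefficient of the base.

**Lemma 3** *Let $X$ be finite-valued, $m\ge1$ and $n>4m$. Let $x,y\in\{0,1,*\}$ be functions of $X_{(-n,-4m]}$ and $X_{(4m,n]}$, respectively. Let $A,B\in\{0,1\}$ be functions of $X_{(-n,m]}$ and $X_{(-m,n]}$, respectively. Suppose that each of $x$ and $y$ takes each of the values $0$ and $1$ with probability at least $\theta$, and that*
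$$P(x\ne*,\ y\ne*,\ A+B\ne xy)\le\gamma.$$
*Then every Markov base satisfies*
$$\theta^4\le4\gamma+12n\bar\eta_m+8\alpha_m. \tag{11}$$

#### Proof of Lemma 3.

Fix $\delta>\bar\eta_m$. Replace each $X_i$ by a function of $\varepsilon_{i-m},\dots,\varepsilon_{i+m}$, with values in the same finite set, that differs from $X_i$ with probability at most $\delta$. Compute $x,y,A,B$ from the new sequence, keeping the notation. The four probabilities are now at least $\theta-n\delta$, and the failure probability is at most $\gamma+2n\delta$.

Let $\Lambda=\varepsilon_{(-2m,2m]}$. The pair $(x,A)$ depends only on $\varepsilon_j$ for $j\le2m$, and $(y,B)$ only on $\varepsilon_j$ for $j>-2m$. By the Markov property, the two pairs are conditionally independent given $\Lambda$.

Let $u_1,\dots,u_4$ be the conditional probabilities, given $\Lambda$, of $x=0$, $x=1$, $y=0$ and $y=1$. The variable $x$ depends only on $\varepsilon_j$ for $j\le-3m$, and $y$ only on $\varepsilon_j$ for $j>3m$. Therefore $E|u_l-Eu_l|\le2\alpha_m$, and
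$$E\prod_lu_l\ge\theta^4-\sum_lE(\theta-u_l)_+\ge\theta^4-4n\delta-8\alpha_m.$$

Given $\Lambda$, take further independent copies $(x',A')$ and $(y',B')$. The event $\{x=y=0,\ x'=y'=1\}$ has probability $E\prod_lu_l$. On this event one of the relations
$$A+B=xy,\quad A'+B=x'y,\quad A+B'=xy',\quad A'+B'=x'y'$$
must fail, since the left sides sum to $0$ and the right sides to $1$. Hence $E\prod_lu_l\le4(\gamma+2n\delta)$. Let $\delta$ decrease to $\bar\eta_m$. $\square$

#### Proof of Theorem 2(a).

*One channel.* Fix $0<p<1$. Give the sites i.i.d. labels $\zeta_i$, equal to $0$ or $1$ with probability $p/2$ each and to $*$ otherwise. A site with label $0$ or $1$ is a *marker*. Consecutive markers $s<t$ define a cell $(s,t]$. Given the labels, draw bits $Z_i$ independently across cells, and uniformly within each cell subject to
$$\sum_{s<i\le t}Z_i=\zeta_s\zeta_t. \tag{12}$$
The sequence $(\zeta_i,Z_i)$ is stationary and has six values.

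It is also one-dependent. Condition on the labels and delete site $0$. The other bits in its cell are then independent and fair. So the bits at negative sites and those at positive sites are conditionally independent. The conditional law of the former depends only on $(\zeta_i)_{i<0}$, and that of the latter only on $(\zeta_i)_{i\ge0}$. These two label sequences are independent.

Suppose that $2^{-15}<mp\le2^{-14}$, and let $n=4m+\lceil1/p\rceil\le2^{16}m$. Let $s$ be the last marker in $(-n,-4m]$ and $t$ the first marker in $(4m,n]$. Set
$$x=\zeta_s,\qquad A=\sum_{s<i\le0}Z_i,\qquad y=\zeta_t,\qquad B=\sum_{0<i\le t}Z_i.$$
If a marker does not exist, use the values $*$ and $0$ on that side.

The hypotheses of Lemma 3 hold with $\theta=1/4$. They hold with $\gamma=8mp$, because (12) applies unless $(-4m,4m]$ contains a marker. So $4\gamma\le2^{-9}$. If $8\alpha_m\le2^{-10}$, then (11) shows that the mismatch probability of this channel is at least
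$$2^{-30}/m. \tag{13}$$

*All channels.* Choose increasing integers $m_j$ with $\lambda_{m_j}\le10^{-4j}$. Take independent channels with $p_{2j}=2^{-j}$ and $p_{2j-1}=2^{-14}/m_j$, for $j\ge1$. Code the value of channel $l$ at site $i$ as a digit $D_{li}\in\{0,\dots,5\}$, and put
$$X_i=\sum_{l\ge1}10^{-l}D_{li}.$$
This sequence is stationary and one-dependent, and $X_i$ determines its digits. For every $m$, some even channel satisfies $2^{-15}<mp\le2^{-14}$. Thus (13) gives (4).

Two possible values of $X_i$ with different $l$th digits are at least $(4/9)10^{-l}$ apart. So $D_{li}$ can be read from any number within $10^{-l}/5$ of $X_i$. By Markov's inequality, the mismatch probability of channel $l$ is at most $(5\cdot10^l\eta_m)^q$. With $l=2j-1$ and $m=m_j$, (13) gives
$$m_j^{1/q}\eta_{m_j}\ge2^{-30}10^{-2j}$$
for all large $j$. This implies (5). $\square$

#### Proof of Theorem 2(b).

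Let $(W_i)$ be i.i.d. fair bits. Say that site $t$ has *type* $l$ if the pattern $10^l1$, with $l$ zeros, ends at $t$. This has probability $2^{-l-2}$.

For $j=1,2,\dots$ we choose positive integers $e_j$, $h_j$ and $l_j$, in that order. We take $e_j$ larger than every type used before, and $l_j>e_j$. Sites of type $e_j$ are *$j$-carriers*. Sites of types $l_j$, $l_j+h_j$ and $l_j+h_j+1$ are *$j$-markers*, with labels $*$, $0$ and $1$ respectively.

For consecutive $j$-markers $s<t$, neither labelled $*$, impose one constraint. The sum of the bits $Z_i$ at $t$ and at the $j$-carriers in $(s,t)$ must equal the product of the two labels. Different constraints involve disjoint sets of sites. Given $W$, draw $Z$ uniformly subject to all of them. The sequence $X_i=2W_i+Z_i$ is stationary and has four values.

*Mixing.* Let $\tau$ be the first positive site with $W_\tau=1$. The constraints with $t\le0$ involve only sites $i\le0$ and are determined by $(W_i)_{i\le0}$. Those with $s>\tau$ involve only positive sites and are determined by $(W_i)_{i\ge1}$. If only these two families were imposed, past and future would be independent.

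Any other constraint has no effect on the law of the bits outside $[1,m-1]$, provided that it involves a site in that interval. This can fail only if $\tau\ge m$, or if for some $j$ both of the following occur:

- the first $j$-marker after $\tau$ has label $0$ or $1$, which has probability at most $2^{1-h_j}$;
- the pattern $10^{e_j}1$ does not occur within $[1,m-1]$, which has probability at most $C_je^{-c_jm}$, with positive constants that depend only on $e_j$.

A law within TV distance $\delta$ of some product law is within $3\delta$ of the product of its own marginals. Hence
$$\beta_m\le3\Big(2^{1-m}+\sum_j\min(2^{1-h_j},C_je^{-c_jm})\Big).$$
Since $\lambda_m\to0$, we can choose $h_j$ so large that the $j$th term is at most $2^{-j}e^{-m\lambda_m}$ for every $m$. This gives the mixing rate, whatever the $l_j$ are.

*Lower bound.* Fix $j$ and drop the subscript. Set
$$\theta=2^{-h-3},\qquad m=\lfloor\theta^42^l/36\rfloor,\qquad n=5m+2^{l+4},$$
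and take $l$ so large that $m\ge l+h+3$. Let $s$ be the last marker whose pattern lies in $(-n,-4m]$, and $t$ the first marker whose pattern lies in $(4m,n]$. Let $x$ and $y$ be their labels, or $*$ if they do not exist. Let $A$ be the sum of $Z$ over the carriers in $(s,0]$, and $B$ the sum over $t$ and the carriers in $(0,t)$, with value $0$ if the marker does not exist. These variables depend on the windows required in Lemma 3.

The markers $s$ and $t$ are consecutive unless $(-4m,5m]$ contains a marker. So we may take $\gamma=9m2^{-l-1}$, and then $4\gamma\le\theta^4/2$.

Scan outward from $4m+1$, or from $-4m$. The gaps between successive ones of $W$ are i.i.d. with mean two, and each is a marker gap with probability at least $2^{-l-1}$. The first marker pattern thus begins at an expected distance of at most $2^{l+3}$. Its label is independent of that distance, and takes each of the values $0$ and $1$ with probability at least $2^{-h-2}$. By Markov's inequality, the hypothesis on $\theta$ holds.

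For an independent base, (11) now gives $\bar\eta_m\ge\theta^4/(24n)\ge c(h)/m$, where $c(h)>0$ does not depend on $l$. Choose $l_j$ so large that the corresponding $m_j$ satisfies $m_j\ge j$ and $c(h_j)\ge j\lambda_{m_j}$. Rounding to the nearest integer shows that $\eta_m\ge\bar\eta_m^{1/q}/2$ in the Euclidean metric. This proves (5). $\square$

#### Proof of Theorem 3.

Suppose that $X$ has a representation at rate $\phi$, and let $\mathcal G=\sigma(\varepsilon_j:j\le0)$. Replacing $(\varepsilon_j)_{j\le0}$ by an independent copy produces a copy of $(X_i)_{i\ge1}$ that is independent of $\mathcal G$. Its $i$th term is within $2\eta_{i-1}$ of $X_i$ in $L^1$. This gives (6). For $i\le0$ we have $\|X_i-E(X_i\mid\mathcal G)\|_1\le2\eta_{|i|}$, which gives (7).

Conversely, write $X^-=X_{(-n,0]}$ and $X^+=X_{(0,n]}$. Let $X^*$ be a copy of $X^+$ that is independent of $X$ and $\mathcal G$. By Kantorovich duality,
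$$\omega_n=\sup_{F\in L_{2n}}|EF(X^-,X^+)-EF(X^-,X^*)|.$$
Replacing $X^-$ by $E(X^-\mid\mathcal G)$ in both terms costs at most twice the left side of (7). After that replacement, conditioning on $\mathcal G$ bounds the difference by the left side of (6). Hence $\omega_n=O(n^{1-\phi})$, and Theorem 1(c) applies. $\square$

#### Proof of Theorem 4.

By Lemma 2 and (8), Condition 1 holds. In the stationary case also $\omega_n=O(n^{1/q-\phi})$. Apply Theorem 1(a) or 1(c). $\square$

#### Proof of Lemma 1.

Write $P(w)$ for the probability of a word $w$, with $P(\emptyset)=1$. For a word of length at least $k$ and positive probability, define
$$Q(w)=\max_{w=w_1sw_2,\ |s|=k}\frac{P(w)}{P(w_1)P(w_2)}.$$
By $k$-dependence, each ratio is the conditional probability of $s$ given its neighbors $w_1$ and $w_2$. So $0<Q\le1$. Let $\mu_j$ be the mean of $Q(X_{(0,n_j]})$, and $\sigma_j$ its mean absolute deviation. Note that $\mu_0=\sum_{|s|=k}P(s)^2$.

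*Step 1: $Q$ has summable fluctuations.* Write $X_{(0,3n_j]}=zyz'$, with three parts of equal length. Then $z$ and $z'$ are independent. Let $z=z_1sz_2$ attain $Q(z)$. Using the same $s$ in the longer word gives
$$Q(zyz')\ge Q(z)\,\frac{P(zyz')/(P(z)P(z'))}{P(z_2yz')/(P(z_2)P(z'))}.$$
The numerator and the denominator are probability mass functions in $y$, and the numerator is the conditional law of $y$ given $(z,z')$. By the Cauchy–Schwarz inequality, the ratio has conditional mean at least one.

The same argument applies to $z'$. Therefore
$$\mu_{j+1}\ge E\max(Q(z),Q(z'))=\mu_j+\tfrac12E|Q(z)-Q(z')|\ge\mu_j+\tfrac12\sigma_j.$$
Since $\mu_j\le1$, we get $\sum_j\sigma_j\le2$.

*Step 2: approximate Markov property.* Write $X_{(0,9n_j]}=uzv$ with $|z|=n_j$ and $|u|=|v|=4n_j$. Again let $z=z_1sz_2$ attain $Q(z)$. Let $P_z$ be the conditional law of $(u,v)$ given $z$, and define the product law
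$$R_z(u,v)=\frac{P(uz_1)}{P(z_1)}\cdot\frac{P(z_2v)}{P(z_2)}.$$
Then $Q(uzv)\ge Q(z)P_z(u,v)/R_z(u,v)$. Put $t(z)=\mathrm{TV}(P_z,R_z)$. Since
$$\sum_{u,v}P_z\,(P_z/R_z-1)_+\ge\sum_{u,v}(P_z-R_z)_+=t(z),$$
we have
$$E[Q(z)t(z)]\le E\big(Q(uzv)-Q(z)\big)_+\le\sigma_{j+2}+\sigma_j+\mu_{j+2}-\mu_j.$$
Also $\mu_0Et(z)\le\mu_jEt(z)\le E[Q(z)t(z)]+\sigma_j$. Summing over $j$ gives $\sum_jEt(z)\le8/\mu_0$.

Let $\Delta_j$ be the TV distance between the laws $P(uzv)$ and $P(uz)P(zv)/P(z)$. Since $R_z$ is a product law, $\Delta_j\le3Et(z)$. Hence $\sum_j\Delta_j\le24/\mu_0$. Shortening $u$ or $v$ can only reduce this distance.

*Step 3.* Consider a word $uzsz'v$ with $|s|=k$, $|z|=|z'|=n_j$ and $|u|=|v|=2n_j$. Apply Step 2 once at $z$ and once at $z'$. The law of the word is within $2\Delta_j$ of
$$\frac{P(uz)}{P(z)}\,P(zsz')\,\frac{P(z'v)}{P(z')}=P(uz)P(z'v)\,\pi_{n_j}(s).$$
Its exact law is $P(uz)P(z'v)\pi_{n_{j+1}}(s)$. The TV distance between the two is $\delta_j$, so $\delta_j\le2\Delta_j$. $\square$

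#### Proof of Theorem 5.

*Construction.* Use the clusters from the proof of Theorem 1, with the following rule for contents. When $(a,c]$ and $(c,b]$ merge, redraw the sites in $(c,\min(c+k,b)]$ from their conditional law given the other sites of $(a,b]$. By $k$-dependence, the new content has the law of $X_{(a,b]}$.

We perform the draw with a standard coupling (see Angel and Spinka, 2019). Let $U_c$ encode independent unit exponentials $E_s$, indexed by the words of length at most $k$. To sample from a law $\pi$, select the $s$ that minimizes $E_s/\pi(s)$. Two laws $\pi$ and $\pi'$ both select a common point $s$ of their supports with probability
$$\Big(\sum_t\max\Big\{\frac{\pi(t)}{\pi(s)},\frac{\pi'(t)}{\pi'(s)}\Big\}\Big)^{-1}\ge\frac{\min(\pi(s),\pi'(s))}{1+\mathrm{TV}(\pi,\pi')}.$$
They therefore disagree with probability at most $2\,\mathrm{TV}(\pi,\pi')$.

Each site is redrawn at most $k$ times, so it has a final value $\xi_i$, and $\xi$ is a Bernoulli shift. Let $\xi^m$ be the content of $(-m,m]$ when the same construction is run with $T_{-m}=T_m=\infty$. It has the law of $X_{(-m,m]}$ and depends only on $\varepsilon_{-m},\dots,\varepsilon_m$. For each $i$, $\xi_i^m=\xi_i$ for all large $m$. Hence $\xi$ has the law of $X$.

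*Comparison of two windows.* We compare $\xi_0^m$ and $\xi_0^{2m}$ for $m\ge4k$. Below, $C$ depends only on $k$.

In both windows, site $0$ is last redrawn at the bond $c\in[-k,-1]$ with the largest $T$. Let $a<c<b$ be the nearest bonds whose original $T$ exceeds $T_c$. The two values agree unless
$$H=\{a<-m\ \text{or}\ b>m\}$$
occurs. Let $c^-$ and $c^+$ maximize $T$ over the bonds in $(-m,c)$ and $(c,m)$, respectively. Let $F_n$ be the event that none of $a,b,c^-,c^+$ is within distance $n+k$ of $c$.

We claim that on $F_n$, with $n\ge k$, the $n$ sites on each side of the block $(c,c+k]$ belong to the merging clusters and have the same values in both windows. If $T_{c^-}>T_c$, the whole left child is common to the two windows. Otherwise $(c^-,c]$ is a common cluster. The left children are then obtained from it by merges at bonds no greater than $c^-$, and these alter no site beyond $c^-+k$. On the right, either the child is common, or $(c,c^+]$ is a common cluster and later merges alter only sites beyond $c^+$. This proves the claim.

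Next,
$$P(H\setminus F_n)\le Cn/m^2\qquad(n\ge k). \tag{14}$$
To see this, fix the value of $c$ and a bond $g\ne c$ within distance $n+k$ of it. On $H$, $T_c$ is the largest of at least $m/2$ consecutive values on one side of $c$. Suppose that $g$ is also one of $a,b,c^-,c^+$. Then either $T_c$ and $T_g$ are the two largest in a specified set of at least $m/2$ values, or they are the maxima of two specified disjoint sets of at least that size. Each case has probability at most $C/m^2$. Summing over $c$ and $g$ gives (14).

Let $J$ be the least integer with $n_J\ge4m$, so that $F_{n_J}$ is empty. Condition on $T$, and suppose that $F_{n_j}$ holds. In each window, the draw at $c$ conditions on between $n_j$ and $n_J$ sites on each side. These sites have their joint law under $X$. By Jensen's inequality, the expected TV distance from the law used to $\pi_{n_j}$ is at most
$$E\,\mathrm{TV}(\pi_{n_J},\pi_{n_j})\le\sum_{j\le l<J}\delta_l.$$
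By the claim, $\pi_{n_j}$ is the same in both windows. So the two draws disagree with conditional probability at most $4\sum_{j\le l<J}\delta_l$.

Partition $H$ according to the last $j$ for which $F_{n_j}$ holds, and use (14). This gives
$$P(\xi_0^m\ne\xi_0^{2m})\le P(H\setminus F_{n_0})+4\sum_{l<J}\delta_l\,P(H\setminus F_{n_{l+1}})\le\frac C{m^2}\Big(1+\sum_{l:\,n_l<4m}n_l\delta_l\Big).$$
Multiply by $m$ and sum over powers of two with $m\ge4k$. By Lemma 1,
$$\sum_{m=2^j\ge4k}m\,P(\xi_0^m\ne\xi_0^{2m})\le C\Big(1+\sum_l\delta_l\Big)<\infty.$$
Finally, $\bar\eta_m$ is nonincreasing and $\bar\eta_{2^i}\le\sum_{j\ge i}P(\xi_0^{2^j}\ne\xi_0^{2^{j+1}})$. Hence $\sum_i2^i\bar\eta_{2^i}<\infty$, and so $\sum_m\bar\eta_m<\infty$. $\square$
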